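# A sharp Gaussian measurement threshold for block generalized orthogonal matching pursuit to succeed in every iteration, away from a crossover window

Claude

*Autonomous unpublished manuscript*

## Abstract

Block generalized orthogonal matching pursuit (BgOMP) selects $N$ blocks per iteration. Qi, Yang, Zhang and Li proved that it finds a correct block in every iteration if $\delta_{NK+1}<1/\sqrt{K/N+1}$ and the noise is small. For $N\le K$, an $m\times n$ matrix with blocks of length $d$ can meet this condition only if $m\ge\min\{n,dK^2\}/60$.

We determine how many Gaussian measurements are needed for BgOMP to find a correct block in every iteration and finish with the whole support. The guarantee is uniform over all block $K$-sparse signals and all noise vectors whose norm is at most a fixed fraction $\nu<1/2$ of the smallest nonzero block norm. Assume $N\le K$, $K\ge\ln^3n$, $n/d\ge\max\{6NK,K^{3/2}\}$ and $m\le n$. As $n\to\infty$, the threshold is
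$$(1+o(1))\max\left\{\frac{K^2h}{(\sqrt N-\nu)^2},\ \frac{NKd}{1-4\nu^2}\right\}$$
whenever $N\ll\sqrt{K/\ln n}$ or $N\gg\sqrt{K\ln n}$, where $h\asymp d+\ln n$ is explicit. For bounded $d$, the formula has the correct order for all $N\le K$. With $N\approx\sqrt{K\ln n}$, only $O(K^{3/2}d\sqrt{\ln n})$ measurements are needed.

**Keywords:** Compressed sensing; Generalized orthogonal matching pursuit; Block sparsity; Gaussian matrices; Phase transition

## 1. Introduction

In compressed sensing, a sparse vector $\mathbf x\in\mathbb R^n$ is to be found from
$$\mathbf y=\mathbf\Phi\mathbf x+\mathbf v,\qquad \mathbf\Phi\in\mathbb R^{m\times n},\quad \|\mathbf v\|\le\varepsilon. \tag{1}$$
Orthogonal matching pursuit (OMP) [2] builds the support one index at a time. Generalized OMP (gOMP) [3,4] adds $N$ indices at a time. The usual analysis of gOMP shows, through the restricted isometry property (RIP), that every iteration adds at least one correct index. The condition $\delta_{NK}<1/(\sqrt{K/N}+3)$ of [3] was relaxed in [5], and the bound $\delta_{NK+1}<1/\sqrt{K/N+1}$ was reached in [6,7].

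For block sparse signals, block OMP [8] has a corresponding sharp RIP bound [9], whose noise requirement was refined in [10]. The block version of gOMP was analyzed by Chen and Ge [11] and by Qi et al. [1]. The main theorem of [1] guarantees a correct block in every iteration when
$$\delta_{NK+1}<\frac1{\sqrt{K/N+1}},\qquad x_{\min}>\frac{2\varepsilon}{1-\sqrt{K/N+1}\,\delta_{NK+1}}, \tag{2}$$
where $x_{\min}$ is the smallest nonzero block norm. The RIP bound in (2) cannot be raised for this conclusion [11]. It is expensive, however. For every $N\le K$ it forces $m\ge\min\{n,dK^2\}/60$ (Proposition 1 below).

Constant RIP bounds are known if some iterations are allowed to contain no correct index [12,13]. For example, Wang et al. [13] obtain stable recovery by gOMP in $\max\{K,\lfloor8K/N\rfloor\}$ iterations under $\delta_{\max\{9,N+1\}K}\le1/8$. These results do not give the conclusion of [1]. Indeed, for $N=1$ and random matrices, that conclusion is known to fail at the usual sampling rates [14,15].

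We keep the conclusion of [1] and find its actual cost for Gaussian matrices. Under the size assumptions (4) below, our contributions are the following.

- We prove that conclusion for all signals and all noise vectors with $\varepsilon\le\nu x_{\min}$, where $\nu<1/2$ is fixed, without the RIP of order $NK+1$. We also exclude premature termination, which [1, Theorem 2] allows. For a suitable $N$, the number of measurements falls from order $dK^2$ to $O(K^{3/2}d\sqrt{\ln n})$.
- We prove a lower bound with the same leading constant, including its dependence on the noise, outside a window of logarithmic width around $N=\sqrt K$. Inside the window the bounds match up to a constant for bounded $d$, and up to a factor $O(\sqrt{\ln n})$ in general.

The difficulty is that BgOMP may accumulate nearly $NK$ wrong blocks, chosen in a way that depends on the matrix, the signal and the noise. A union bound over all such sets costs a factor $e^{O(NK\ln n)}$. We show that the sets the algorithm can visit lie in much smaller families, whose size is governed mainly by the $Kd$ degrees of freedom of the signal.

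Section 2 gives the model and Section 3 recalls the algorithm. Section 4 contains the results, and Section 5 concludes. The longer proofs are in the appendices.

**Notation.** The set of block indices is $\Omega=\{1,\dots,L\}$. For $\Lambda\subseteq\Omega$, $\mathbf\Phi_\Lambda$ and $\mathbf x_\Lambda$ are the restrictions to the blocks in $\Lambda$, and $\mathbf x_\Lambda$ is padded with zeros when needed. $\mathbf P_\Lambda$ is the orthogonal projection onto $\operatorname{span}(\mathbf\Phi_\Lambda)$, and $\mathbf P^\perp_\Lambda=\mathbf I-\mathbf P_\Lambda$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The letter $C$ denotes an absolute constant that may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 2. Block sparsity, block RIP and the Gaussian model

### 2.1. Block sparsity and block RIP

Let $n=Ld$. Split $\mathbf x$ into blocks $\mathbf x[i]\in\mathbb R^d$ and $\mathbf\Phi$ into blocks $\mathbf\Phi[i]\in\mathbb R^{m\times d}$. The support of $\mathbf x$ is $S=\{i:\mathbf x[i]\ne\mathbf 0\}$, and $\mathbf x$ is block $K$-sparse if $|S|\le K$. We write $x_{\min}=\min_{i\in S}\|\mathbf x[i]\|$. The block RIP constant of order $s$ [16] is
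$$\delta_s=\max_{|E|\le s}\|\mathbf\Phi_E^{\mathrm T}\mathbf\Phi_E-\mathbf I\|. \tag{3}$$

### 2.2. The Gaussian model

A Gaussian matrix has independent $\mathcal N(0,1/m)$ entries. In all probabilistic statements $\mathbf\Phi$ is Gaussian, $n\to\infty$, and the other parameters vary with $n$ subject to
$$1\le N\le K,\qquad K\ge\ln^3n,\qquad L\ge\max\{6NK,K^{3/2}\},\qquad m\le n. \tag{4}$$

Let $q=\lfloor L/K\rfloor$, let $\mathbf g_1,\dots,\mathbf g_q$ be independent standard Gaussian vectors in $\mathbb R^d$, and put
$$h=\Big(\mathbb E\max_{j\le q}\|\mathbf g_j\|\Big)^2. \tag{5}$$
The standard estimates for Gaussian maxima [18] give
$$\max\{\sqrt{d-1},\,(1-o(1))\sqrt{2\ln q}\}\le\sqrt h\le\sqrt d+\sqrt{2\ln q}.$$
Hence $h\asymp d+\ln n$ under (4). Moreover, $h\sim2\ln(L/K)$ if $d=o(\ln n)$, and $h\sim d$ if $\ln n=o(d)$.

## 3. Description of the BgOMP algorithm

**Algorithm 1** (BgOMP [1]). The input is $\mathbf y,\mathbf\Phi,K,N,\varepsilon$. Start with $k=0$, $\Lambda^0=\emptyset$ and $\mathbf r^0=\mathbf y$. While $k<K$ and $\|\mathbf r^k\|>\varepsilon$:

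1. Form $\Lambda^{k+1}$ by adding to $\Lambda^k$ the $N$ indices $j\notin\Lambda^k$ with the largest scores $\|\mathbf\Phi[j]^{\mathrm T}\mathbf r^k\|$.
2. Set $\mathbf r^{k+1}=\mathbf P^\perp_{\Lambda^{k+1}}\mathbf y$ and increase $k$ by one.

The output is the least-squares estimate on the final set $\Lambda^k$.

Let $T^k=S\setminus\Lambda^k$ be the set of correct indices still missing after $k$ iterations. Then
$$\mathbf r^k=\mathbf P^\perp_{\Lambda^k}(\mathbf\Phi\mathbf x_{T^k}+\mathbf v). \tag{6}$$
In particular, the algorithm stops as soon as $T^k=\emptyset$.

**Definition 1.** The matrix $\mathbf\Phi$ has property $\mathcal P(\nu)$ if BgOMP selects an index of $S$ in every iteration and ends with $S\subseteq\Lambda^k$. This must hold for every nonzero block $K$-sparse $\mathbf x$, all $\mathbf v$ and $\varepsilon$ with $\|\mathbf v\|\le\varepsilon\le\nu x_{\min}$, and every way of breaking ties.

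The signal and the noise in this definition may depend on $\mathbf\Phi$.

## 4. Recovery condition analysis

We begin with two standard facts.

**Lemma 1.** Let $u\ge0$.

(i) [17] If $\mathbf G$ is an $s\times p$ matrix of independent standard normal variables, then with probability at least $1-2e^{-u^2/2}$,
$$\|\mathbf G^{\mathrm T}\mathbf G-s\mathbf I\|\le2\sqrt s(\sqrt p+u)+(\sqrt p+u)^2.$$

(ii) [18] A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le1$ and $\mathbb P(F>\mathbb EF+u)\le e^{-u^2/2}$.

Throughout, put
$$m_0=K^{3/2}d\sqrt{\ln n},\qquad D=(Kd+N\ln n)\ln n.$$

**Lemma 2.** Assume (4) and $m\ge m_0$. The following hold w.h.p.

(i) $\|\mathbf\Phi\|\le n$ and $\delta_{2K}=o(1)$.

(ii) Uniformly over disjoint sets $W,T$ with $|W|\le N$ and $|T|\le K$,
$$\sqrt{K/N}\,\|\mathbf\Phi_W^{\mathrm T}\mathbf\Phi_T\|\le(1+o(1))\sqrt{K^2h/(Nm)}+o(1).$$

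(iii) If $|U|\le(N+1)K$ and $\mathbf g\in\operatorname{span}(\mathbf\Phi_U)$, then $\max_{j\notin U}\|\mathbf\Phi[j]^{\mathrm T}\mathbf g\|\ge n^{-5}\|\mathbf g\|$.

*Proof.* See Appendix A.

The next lemma is deterministic. It refines the one-step comparison of [1,6,11] and involves only the set $\Lambda^k$ that the algorithm has reached.

**Lemma 3.** Let $\gamma>0$, $0\le\delta<1$, $\theta,\nu\ge0$ and $0<\rho<1$. Suppose that $2\nu<\sqrt{(1-\delta)\gamma}$ and that, for $1\le t\le K$,
$$\min\Big\{\delta\sqrt{1+\tfrac tN},\ \delta+\theta\sqrt{\tfrac tN}\Big\}+\nu\sqrt{\tfrac{1+\delta}{\gamma}\Big(\tfrac1N+\tfrac1t\Big)}\le\rho. \tag{7}$$
Let $\|\mathbf v\|\le\varepsilon\le\nu x_{\min}$, and suppose that $T^k\ne\emptyset$ after $k<K$ iterations. Assume that for some $\gamma_k\ge\gamma$, the matrix $\mathbf A=\gamma_k^{-1/2}\mathbf P^\perp_{\Lambda^k}\mathbf\Phi$ satisfies
$$\|\mathbf A_{T^k\cup W}^{\mathrm T}\mathbf A_{T^k\cup W}-\mathbf I\|\le\delta,\qquad\|\mathbf A_W^{\mathrm T}\mathbf A_{T^k}\|\le\theta \tag{8}$$
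for all $W\subseteq(S\cup\Lambda^k)^c$ with $|W|\le N$. Then
$$\|\mathbf r^k\|>\tfrac12\sqrt{(1-\delta)\gamma}\,\|\mathbf x_{T^k}\|>\varepsilon, \tag{9}$$
and
$$|T^k|-|T^{k+1}|>(1-\rho)N\qquad\text{or}\qquad\|\mathbf x_{T^{k+1}}\|\le\sqrt\rho\,\|\mathbf x_{T^k}\|. \tag{10}$$
In either case, iteration $k+1$ selects an index of $S$.

*Proof.* See Appendix B.

**Remark 1.** Lemma 3 contains the guarantee of [1]. Under (2), take $\gamma=\gamma_k=1$, $\delta=\theta=\delta_{NK+1}$ and $\nu=\varepsilon/x_{\min}$. The numerical conditions then hold for some $\rho<1$. After $k$ successful iterations, $|\Lambda^k\cup T^k\cup W|\le NK+1$, so (8) follows from [1, Lemma 3].

The following lemma is the main tool. It replaces the union bound over all sets of $NK$ blocks.

**Lemma 4.** Assume (4) and $m\ge m_0$, and fix $\rho\in(0,1)$. For each $E\subseteq\Omega$ with $|E|\le2K$ there is a family $\mathcal F_E$ of subsets of $E^c$, each of size at most $NK$, with the following properties.

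(i) $\mathcal F_E$ is a function of $\mathbf\Phi_{E^c}$ alone, and $\sum_E\mathbb E|\mathcal F_E|\le e^{C_1D}$, where $C_1$ depends only on $\rho$.

(ii) Let $n$ be large and let the conclusions of Lemma 2 hold. Consider any run with $\|\mathbf v\|\le x_{\min}$ that has $T^k\ne\emptyset$ after $k<K$ iterations. Suppose that for every $l<k$, the alternative (10) holds at step $l$ and $\|\mathbf r^l\|\ge2\|\mathbf x_{T^l}\|/n$. Then $\Lambda^k\in\mathcal F_E$ whenever $T^k\subseteq E\subseteq(\Lambda^k)^c$ and $|E|\le2K$.

*Proof.* See Appendix C.

We can now state the main result.

**Theorem 1.** Fix $\nu\in[0,1/2)$ and $\eta\in(0,1)$. Let $\mathbf\Phi$ be Gaussian, assume (4), and put
$$m^*=\max\left\{\frac{K^2h}{(\sqrt N-\nu)^2},\ \frac{NKd}{1-4\nu^2}\right\}. \tag{11}$$
There is a constant $C_0=C_0(\eta,\nu)$ such that:

(a) if $m\ge(1+\eta)m^*+C_0K^{3/2}d\sqrt{\ln n}$, then w.h.p. $\mathbf\Phi$ has property $\mathcal P(\nu)$;

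(b) if $m\le(1-\eta)m^*$, then w.h.p. $\mathbf\Phi$ does not have property $\mathcal P(\nu)$.

*Proof.* See Appendices D and E.

**Corollary 1.** Assume the setting of Theorem 1.

(i) If $N=o(\sqrt{K/\ln n})$ or $N/\sqrt{K\ln n}\to\infty$, the threshold for $\mathcal P(\nu)$ is $(1+o(1))m^*$.

(ii) If $d$ is bounded, the same holds when $N=o(\sqrt{K\ln n})$, and the threshold has order $m^*$ for every $N\le K$.

(iii) For $N=\lceil\sqrt{K\ln n}\rceil$, $O(K^{3/2}d\sqrt{\ln n})$ measurements suffice. If $d$ is bounded, no $N$ allowed by (4) gives a smaller order.

*Proof.* We have $m_0/m^*\le\min\{(Nd/h)\sqrt{\ln n/K},\ \sqrt{K\ln n}/N\}$. The geometric mean of the two terms in (11) gives $m^*\ge K^{3/2}\sqrt{dh}$. All three statements now follow from Theorem 1 and $h\asymp d+\ln n$. ∎

**Remark 2.** In case (a) with $\mathbf v=\mathbf 0$, the output equals $\mathbf x$, because any $NKd\le m$ Gaussian columns are almost surely independent. For $d=1$ and $\nu=0$, formula (11) reads
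$$m^*\sim\max\{2K^2\ln(n/K)/N,\ NK\}.$$

**Remark 3.** The range $\nu<1/2$ includes every noise level allowed by (2). For $\nu\ge1/2$, the property fails as soon as one column has norm at most one. To see this, let $\mathbf x$ be the corresponding coordinate vector, and take $\mathbf v=-\mathbf\Phi\mathbf x/2$ and $\varepsilon=1/2$. The algorithm then stops at once.

Finally, no choice of matrix brings condition (2) down to the rate in Corollary 1(iii) when that rate is $o(n)$.

**Proposition 1.** Let $N\le K$ and $L\ge NK+1$. Every matrix with $\delta_{NK+1}<1/\sqrt{K/N+1}$ has $m\ge\min\{n,dK^2\}/60$.

*Proof.* We use the trace argument behind the Welch bound. Put $\delta=\delta_{NK+1}$, $s=NK+1$ and $\mathbf G=\mathbf\Phi^{\mathrm T}\mathbf\Phi$. Since $\delta<1/\sqrt2$,
$$\|\mathbf G\|_F^2\ge(\operatorname{tr}\mathbf G)^2/m\ge n^2/(12m).$$
The diagonal blocks contribute at most $4n$ to the left side. Within any set of $s$ indices, the off-diagonal blocks contribute at most $sd\delta^2$. Averaging over these sets bounds the total off-diagonal contribution by $L^2d\delta^2/(s-1)\le n^2/(dK^2)$. Thus $1/(12m)\le4/n+1/(dK^2)$. ∎

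## 5. Conclusions

For Gaussian matrices in the range (4), uniform success of BgOMP in every iteration has two costs. The first term of (11) prevents $N$ wrong blocks from outranking all correct ones, and it decreases with $N$. The second pays for the dimensions occupied by the selected blocks, and it increases with $N$. Balancing them gives the exponent $3/2$ in $K$, where condition (2) requires the exponent $2$.

The leading constant inside the crossover window is not determined here. Also, Theorem 1(b) concerns property $\mathcal P(\nu)$. Its first branch does not rule out eventual recovery after some iterations have failed.

## Appendix A. Proof of Lemma 2

Note that $Kd\ln n/m\le\sqrt{\ln n/K}\to0$.

(i) Markov's inequality and $\mathbb E\|\mathbf\Phi\|_F^2=n$ give the first claim. Apply Lemma 1(i) with $u=C\sqrt{K\ln n}$ to each set of $2K$ blocks. A union bound gives $\delta_{2K}=O(\sqrt{Kd\ln n/m})$.

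(ii) Let $Z$ be the norm of a standard Gaussian vector in $\mathbb R^d$, and put $p(u)=\mathbb P(Z>\sqrt h+u)$. Lemma 1(ii), applied to the maximum in (5), gives
$$1-e^{-qp(u)}\le1-(1-p(u))^q\le e^{-u^2/2}.$$
Hence $qp(u)\le2e^{-u^2/2}$ for $u\ge2$, and $\mathbb E(Z-\sqrt h-2)_+^2\le C/q$.

For a standard Gaussian vector $\mathbf g$ with at most $L$ blocks, let $F(\mathbf g)$ be the Euclidean norm of its $K$ largest blocks. This function is 1-Lipschitz, and
$$F(\mathbf g)\le\sqrt K(\sqrt h+2)+\Big(\sum_j(\|\mathbf g[j]\|-\sqrt h-2)_+^2\Big)^{1/2}.$$
Therefore $\mathbb EF\le\sqrt K(\sqrt h+C)$.

We may assume $|W|=N$. Take a $1/n$-net of the unit sphere of $\mathbb R^{Nd}$ with at most $(3n)^{Nd}$ points. For a net point $\mathbf u$, put $\mathbf w=\mathbf\Phi_W\mathbf u$. Then $\sqrt m\,\mathbf\Phi_{W^c}^{\mathrm T}\mathbf w/\|\mathbf w\|$ is standard Gaussian, and $\|\mathbf w\|\le1+o(1)$ by (i). Lemma 1(ii) and a union bound over $W$ and $\mathbf u$ give, w.h.p. for all $W$ and $T$,
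$$\|\mathbf\Phi_T^{\mathrm T}\mathbf\Phi_W\|\le\frac{1+o(1)}{\sqrt m}\Big(\sqrt K(\sqrt h+C)+C\sqrt{Nd\ln n}\Big).$$
Multiply by $\sqrt{K/N}$ and use $h\to\infty$.

(iii) Enlarge $U$ so that $|U|=(N+1)K$, and put $p=|U|d$ and $\tau=n^{-5}$. By (4), at least $2p$ columns lie outside $U$. Given $\mathbf\Phi_U$, take a $\tau/n$-net of the unit sphere of its span with at most $(3n/\tau)^p$ points.

Suppose that (iii) fails for $U$ and that $\|\mathbf\Phi\|\le n$. Then some net point has inner product at most $2\tau$ in absolute value with every column outside $U$. For each column this has probability at most $2\tau\sqrt n$, independently. The total probability is at most
$$n^p(3n/\tau)^p(2\tau\sqrt n)^{2p}=(12/n^2)^p\to0.\qquad∎$$

## Appendix B. Proof of Lemma 3

Write $T=T^k$. By (6) and (8), $\|\mathbf r^k\|\ge\sqrt{(1-\delta)\gamma}\,\|\mathbf x_T\|-\varepsilon$. Also $\varepsilon\le\nu\|\mathbf x_T\|<\frac12\sqrt{(1-\delta)\gamma}\,\|\mathbf x_T\|$. This proves (9).

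Let $W$ be the set of wrong indices selected in iteration $k+1$, and put $Q=T^{k+1}$, $w=|W|$ and $t=|Q|$. If $w<\rho N$ or $t=0$, then (10) holds. Assume therefore that $w\ge\rho N$ and $t\ge1$.

Put $\mathbf e=\gamma_k^{-1/2}\mathbf P^\perp_{\Lambda^k}\mathbf v$ and
$$\mathbf c=\gamma_k^{-1}\mathbf\Phi^{\mathrm T}\mathbf r^k=\mathbf A^{\mathrm T}(\mathbf A\mathbf x_T+\mathbf e).$$
Since $\|\mathbf x_T\|\ge\sqrt t\,x_{\min}$, we have $\|\mathbf e\|\le\nu\|\mathbf x_T\|/\sqrt{\gamma t}$. The indices in $W$ were selected and those in $Q$ were not, so $\sqrt{t/w}\,\|\mathbf c_W\|\ge\|\mathbf c_Q\|$.

Define $\mathbf u$, supported on $W\cup Q$, as follows. Let $\mathbf u_Q=-\mathbf x_Q/\|\mathbf x_Q\|$, and let $\mathbf u_W$ have norm $\sqrt{t/w}$ with $\langle\mathbf u_W,\mathbf c_W\rangle=\sqrt{t/w}\,\|\mathbf c_W\|$. Then
$$0\le\langle\mathbf u,\mathbf c\rangle=-\|\mathbf x_Q\|+\langle\mathbf u,(\mathbf A^{\mathrm T}\mathbf A-\mathbf I)\mathbf x_T\rangle+\langle\mathbf A\mathbf u,\mathbf e\rangle.$$
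We bound the middle term by (8), either using $\|\mathbf u\|^2=1+t/w$ or treating $\mathbf u_Q$ and $\mathbf u_W$ separately. This gives
$$\frac{\|\mathbf x_Q\|}{\|\mathbf x_T\|}\le\min\Big\{\delta\sqrt{1+\tfrac tw},\ \delta+\theta\sqrt{\tfrac tw}\Big\}+\nu\sqrt{\tfrac{1+\delta}{\gamma}\Big(\tfrac1w+\tfrac1t\Big)}.$$
Since $w\ge\rho N$, the right side is at most $\rho^{-1/2}$ times the left side of (7). It is therefore at most $\sqrt\rho$. ∎

## Appendix C. Proof of Lemma 4

We describe a run by a rounded copy of the signal and a short list of recent selections. The earlier selections are then almost greedy for the rounded signal, and almost greedy sequences turn out to be few.

Separating the columns that drive a run from the columns being tested is the idea of Tropp and Gilbert [2] for a fixed signal. The change of measure in Step 2 is in the spirit of the perturbation argument of Kalai and Vempala [19].

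**Step 1: records.** Put $J=(K+30N\ln n)/(1-\rho)$. A *record* for $E$ consists of:

- an ordered set $S_*=\{i_1,\dots,i_s\}\subseteq E^c$ with $s\le K$;
- an integer $0\le k_0<K$ and a chain $\emptyset=S_0\subseteq\dots\subseteq S_{k_0}\subseteq S_*$, with $|S_{l+1}\setminus S_l|\le N$ and $S_l\ne S_*$ for $l<k_0$;
- numbers $\beta_1,\dots,\beta_{s-1}$ and vectors $\mathbf u_1,\dots,\mathbf u_s\in\mathbb R^d$, all with entries in $[-1,1]\cap n^{-15}\mathbb Z$;
- a set $R\subseteq E^c$ with $|R|\le J$.

The number of pairs of a set $E$ and a record is $\exp(O((Kd+J)\ln n))$.

For $l<k_0$, let $a(l)$ be the least $a$ with $i_a\notin S_l$. Define $\mathbf z_l$, supported on $S_*\setminus S_l$, by
$$\mathbf z_l[i_a]=\beta_{a(l)}\cdots\beta_{a-1}\mathbf u_a\qquad(i_a\notin S_l),$$
where an empty product equals one.

Put $V=\Omega\setminus(E\cup S_*)$. Consider sequences $B=(B_1,\dots,B_{k_0})$ of disjoint subsets of $V$ with $|B_l|=N-|S_l\setminus S_{l-1}|$, and set
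$$\mathbf g_l=\mathbf P^\perp_{S_l\cup B_1\cup\dots\cup B_l}\mathbf\Phi\mathbf z_l.$$
For $0<\lambda\le1$, call $B$ *$\lambda$-admissible* if
$$\|\mathbf\Phi[j]^{\mathrm T}\mathbf g_l\|>\lambda\|\mathbf\Phi[j']^{\mathrm T}\mathbf g_l\| \tag{12}$$
for all $l<k_0$, $j\in B_{l+1}$ and $j'\in V\setminus(B_1\cup\dots\cup B_{l+1})$.

From now on $\lambda=e^{-1/n^3}$. Let $\mathcal F_E$ consist of the sets
$$S_{k_0}\cup B_1\cup\dots\cup B_{k_0}\cup R$$
of size at most $NK$ that arise from a record and a $\lambda$-admissible sequence. No block of $E$ enters this definition.

**Step 2: counting admissible sequences.** Fix $E$ and a record. For any matrix, at most one sequence is 1-admissible, because the strict inequalities determine $B_1,B_2,\dots$ in turn.

For a fixed sequence $B$, form $\mathbf\Phi^B$ by multiplying the blocks in $B_l$ by $\lambda^{l-1}$ and the remaining blocks in $V$ by $\lambda^{k_0}$. This changes neither the spans nor the vectors $\mathbf\Phi\mathbf z_l$, so it leaves every $\mathbf g_l$ unchanged. In (12), block $j$ is multiplied by $\lambda^l$ and block $j'$ by at most $\lambda^{l+1}$. Hence, if $B$ is $\lambda$-admissible for $\mathbf\Phi$, it is 1-admissible for $\mathbf\Phi^B$.

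If $f$ is a centered Gaussian density and $0<c\le1$, then $c^{-1}f(t/c)\le c^{-1}f(t)$. So the density of $\mathbf\Phi^B$ is at most $\lambda^{-k_0mn}\le e$ times that of $\mathbf\Phi$. It follows that
$$\sum_B\mathbb P(B\text{ is }\lambda\text{-admissible for }\mathbf\Phi)\le e\sum_B\mathbb P(B\text{ is 1-admissible for }\mathbf\Phi)\le e.$$
Summing over $E$ and the records proves (i).

**Step 3: the record of a run.** Take a run and a set $E$ as in (ii). Put $\mu_l=\max_{i\in T^l}\|\mathbf x[i]\|$, and let $k_0\le k$ be the least $l$ with $\mu_l<n^{14}\mu_k$. Then $\|\mathbf x_{T^{k_0}}\|\le n^{15}\|\mathbf x_{T^k}\|$.

Between steps $k_0$ and $k$, the first alternative of (10) occurs at most $K/((1-\rho)N)$ times. The second occurs at most $30\ln n/(1-\rho)$ times. Thus $R=\Lambda^k\setminus\Lambda^{k_0}$ has at most $J$ elements.

Let $S_*=S\cap\Lambda^k$, ordered by decreasing block norm, and let $S_l=S\cap\Lambda^l$. Obtain $\beta_a$ and $\mathbf u_a$ by rounding
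$$\|\mathbf x[i_{a+1}]\|/\|\mathbf x[i_a]\|\qquad\text{and}\qquad\mathbf x[i_a]/\|\mathbf x[i_a]\|$$
entrywise toward zero to the grid $n^{-15}\mathbb Z$. For $l<k_0$ we have $\mu_l>\mu_k$. So $S_l\ne S_*$ and $\mu_l=\|\mathbf x[i_{a(l)}]\|$, and these data form a record for $E$.

Put $B_l=(\Lambda^l\setminus\Lambda^{l-1})\setminus S$. These sets lie in $V$ and have the required sizes. It remains to show that they form a $\lambda$-admissible sequence.

**Step 4: admissibility.** Fix $l<k_0$. Each entry of $\mathbf z_l$ is a product of at most $K$ rounded numbers in $[-1,1]$. It therefore differs from the corresponding entry of $\mathbf x_{T^l\setminus T^k}/\mu_l$ by at most $Kn^{-15}$. Moreover, $\|\mathbf x_{T^k}\|\le\sqrt Kn^{-14}\mu_l$ and $\|\mathbf v\|\le n^{-14}\mu_l$. By (6) and $\|\mathbf\Phi\|\le n$,
$$\|\mathbf r^l/\mu_l-\mathbf g_l\|\le n\big(\sqrt nKn^{-15}+\sqrt Kn^{-14}\big)+n^{-14}\le n^{-11}. \tag{13}$$
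Since $\|\mathbf r^l\|\ge2\mu_l/n$, we get $\|\mathbf g_l\|\ge1/n$. Lemma 2(iii) with $U=S\cup\Lambda^{l+1}$ now gives
$$\omega:=\max_{j'\notin\Lambda^{l+1}}\|\mathbf\Phi[j']^{\mathrm T}\mathbf g_l\|\ge n^{-6}.$$
For $j\in B_{l+1}$, the selection rule and (13) yield
$$\|\mathbf\Phi[j]^{\mathrm T}\mathbf g_l\|\ge\omega-2n^{-10}\ge(1-2n^{-4})\omega>\lambda\omega.$$
This proves (12), so $\Lambda^k\in\mathcal F_E$. ∎

## Appendix D. Proof of Theorem 1(a)

Fix $\rho=1-\eta/10$ and take the families of Lemma 4. We will choose a small $\alpha=\alpha(\eta,\nu)>0$ first and a large $C_0\ge1$ afterwards.

**Step 1: the effect of the projection.** Condition on $\mathbf\Phi_{E^c}$. For $\Lambda\in\mathcal F_E$, the projection $\mathbf P_\Lambda$ is then fixed and almost surely has rank $|\Lambda|d$, while $\mathbf\Phi_E$ is still Gaussian. Apply Lemma 1(i) with $s=|\Lambda|d$, $p=|E|d$ and $u^2=2(C_1+1)D$. By Lemma 4(i), outside an event of probability $2e^{-D}$,
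$$\Big\|\mathbf\Phi_E^{\mathrm T}\mathbf P_\Lambda\mathbf\Phi_E-\frac{|\Lambda|d}m\mathbf I\Big\|\le\xi:=C_2\frac{\sqrt{NKdD}+D}m \tag{14}$$
for all $E$ and all $\Lambda\in\mathcal F_E$. Here $C_2$ depends only on $\eta$.

We have $K\ge\ln^3n$, $NKd\le m$ and, for large $n$, $K^2d/N\le2m$. Therefore
$$\begin{aligned}\sqrt{K/N}\,\big(\sqrt{NKdD}+D\big)&\le m_0+K\sqrt{Nd}\ln n+\sqrt{KN}\ln^2n+\frac{K^{3/2}d\ln n}{\sqrt N}\\&\le m_0+2\sqrt{NKd\,m_0}+\sqrt{K^2d\,m_0/N}\le5\sqrt{mm_0}.\end{aligned}$$
Put $a=K^2h/(Nm)$ and $b=NKd/m$. Since $h\le Cd\ln n$, we have $ab\le C(m_0/m)^2$. A sufficiently large $C_0$ thus ensures
$$\xi\sqrt{K/N}\le\alpha,\qquad\min\{a,b\}\le\alpha^2. \tag{15}$$

**Step 2: the parameters of Lemma 3.** Set
$$\gamma=1-b,\qquad\delta=\frac{2\alpha}\gamma,\qquad\theta=\frac{\sqrt a+2\alpha}\gamma\sqrt{\frac NK}.$$
From $m\ge(1+\eta)m^*$ and $1-(1+\eta)^{-1/2}\ge\eta/4$ we obtain
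$$\gamma\ge4\nu^2+\frac\eta2(1-4\nu^2)\ge\frac\eta2,\qquad\sqrt a+\frac\nu{\sqrt N}\le1-\frac\eta8. \tag{16}$$
Hence $(1-\delta)\gamma=\gamma-2\alpha>\max\{4\nu^2,\eta/4\}$ for small $\alpha$.

The left side of (7) is at most $F(t)+C\alpha/\eta$, where
$$F(t)=\frac{\sqrt{at/K}}\gamma+\frac\nu{\sqrt\gamma}\sqrt{\frac1N+\frac1t}.$$
If $a\le\alpha^2$ or $t\le\alpha^2K$, then $F(t)\le2\alpha/\eta+1/\sqrt2$. Otherwise $b\le\alpha^2$ and $t>\alpha^2K$, and (16) gives
$$F(t)\le\frac{1-\eta/8}{1-\alpha^2}+o(1).$$
So (7) holds with $\rho=1-\eta/10$ for small $\alpha$ and large $n$.

**Step 3: induction along a run.** Fix a matrix satisfying the conclusions of Lemma 2 and (14). Take any run as in Definition 1. We show by induction that (8) holds, with $\gamma_k=1-kNd/m\ge\gamma$, at every step $k<K$ with $T^k\ne\emptyset$.

Suppose this holds at all earlier steps. Lemma 3 gives (9) and (10) at those steps, so the hypotheses of Lemma 4(ii) hold for large $n$. For any $W$ as in (8), put $E=T^k\cup W$. Then $\Lambda^k\in\mathcal F_E$, and (14) applies. Write
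$$\mathbf\Phi_E^{\mathrm T}\mathbf P^\perp_{\Lambda^k}\mathbf\Phi_E-\gamma_k\mathbf I=(\mathbf\Phi_E^{\mathrm T}\mathbf\Phi_E-\mathbf I)-\big(\mathbf\Phi_E^{\mathrm T}\mathbf P_{\Lambda^k}\mathbf\Phi_E-(1-\gamma_k)\mathbf I\big).$$
By Lemma 2(i) and (15), this matrix has norm at most $\delta_{2K}+\xi\le2\alpha$. By Lemma 2(ii) and (15), its $(W,T^k)$ submatrix has norm at most $(\sqrt a+2\alpha)\sqrt{N/K}$. Dividing by $\gamma_k$ gives (8).

By Lemma 3, the algorithm continues and selects a correct index as long as $T^k\ne\emptyset$. It therefore reaches $T^k=\emptyset$ within $K$ iterations, and it stops there. ∎

## Appendix E. Proof of Theorem 1(b)

Let $\boldsymbol\varphi_i$ be the first column of $\mathbf\Phi[i]$, and let $\mathbf e_1$ be the first coordinate vector of $\mathbb R^d$. The two cases below cover all $m\le(1-\eta)m^*$.

### E.1. The case $m\le(1-\eta)NKd/(1-4\nu^2)$

We force the algorithm to use up almost $NKd$ dimensions, or all of $\mathbb R^m$, before it reaches the last block.

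Put $k=\min\{K-1,\lceil m/(Nd)\rceil\}$ and $\Lambda^0=\emptyset$. For $l<k$, let $i_l$ be the least index outside $\Lambda^l$. Form $\Lambda^{l+1}$ by adding the $N$ indices $j\notin\Lambda^l$ with the largest values of $\|\mathbf\Phi[j]^{\mathrm T}\mathbf P^\perp_{\Lambda^l}\boldsymbol\varphi_{i_l}\|$. Since $lNd<m$, these values are almost surely positive and distinct. Choose $i_*\notin\Lambda^k\cup\{i_0,\dots,i_{k-1}\}$. We claim that w.h.p.
$$\|\mathbf P^\perp_{\Lambda^k}\boldsymbol\varphi_{i_*}\|\le2\nu. \tag{17}$$

If $kNd\ge m$, the projection is almost surely zero. Otherwise $k=K-1$ and $m>(K-1)Nd$. For each $i$, let $\Lambda^{(i)}$ be the result of the same construction with block $i$ deleted. This set and its span are independent of $\boldsymbol\varphi_i$, and $\Lambda^{(i_*)}=\Lambda^k$. By Lemma 1(i) and a union bound, w.h.p. every $i$ satisfies
$$\|\mathbf P^\perp_{\Lambda^{(i)}}\boldsymbol\varphi_i\|^2\le1-\frac{(K-1)Nd}m+o(1)\le1-\frac{1-4\nu^2}{1-\eta}+o(1)\le4\nu^2.$$
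This proves (17).

For small $\tau>0$, set $\mathbf x[i]=\tau^{\,i-L-1}\mathbf e_1$ for $i\in\{i_0,\dots,i_{k-1}\}$ and $\mathbf x[i_*]=\mathbf e_1$, with all other blocks zero. Take $\varepsilon=\nu$ and $\mathbf v=-\frac12\mathbf P^\perp_{\Lambda^k}\boldsymbol\varphi_{i_*}$. Then $x_{\min}=1$ and $\|\mathbf v\|\le\varepsilon$. For $l<k$, as $\tau\to0$,
$$\mathbf P^\perp_{\Lambda^l}\mathbf y=\tau^{\,i_l-L-1}\big(\mathbf P^\perp_{\Lambda^l}\boldsymbol\varphi_{i_l}+O(\tau)\big).$$
So for small $\tau$, BgOMP produces exactly the sets $\Lambda^1,\dots,\Lambda^k$.

By construction, the only correct index that iteration $l+1$ can select is $i_l$. If some $i_l$ is not selected in that iteration, $\mathcal P(\nu)$ fails. Otherwise $T^k=\{i_*\}$ and $\mathbf r^k=-\mathbf v$. The algorithm then stops without $i_*$, and $\mathcal P(\nu)$ fails again.

### E.2. The case $(1-\eta)NKd\le m\le(1-\eta)K^2h/(\sqrt N-\nu)^2$

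We make the first iteration fail. Aligning a signal with one wrong column is the device of [14,15]. Here the support, the signal and the noise are all aligned with a sum of $N$ wrong columns.

Put
$$t=\Big\lceil(\sqrt N-\nu)\sqrt{m/((1-\eta)h)}\Big\rceil\le K.$$
Since $m\ge(1-\eta)NKd$ and $h\le Cd\ln n$, the ratio $t/N$ is at least of order $\sqrt{K/\ln n}$. Hence
$$t/N\to\infty,\qquad th/m\asymp N/t\to0. \tag{18}$$

Fix a set $W$ of $N$ indices, and put $\mathbf w=N^{-1/2}\sum_{j\in W}\boldsymbol\varphi_j$ and $\hat{\mathbf w}=\mathbf w/\|\mathbf w\|$. For $i\notin W$, let $\mathbf a_i=\mathbf\Phi[i]^{\mathrm T}\hat{\mathbf w}$. By (4), $W^c$ contains $t$ disjoint groups of $\lceil q/2\rceil$ indices. Let $S$ consist of the index with the largest $\|\mathbf a_i\|$ in each group. Set
$$\mathbf x[i]=\mathbf a_i/\|\mathbf a_i\|\quad(i\in S),\qquad\mathbf v=\nu\hat{\mathbf w},\qquad\varepsilon=\nu.$$
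Then $x_{\min}=1$ and $\mathbf y=\sigma\hat{\mathbf w}+\mathbf G\mathbf x_S$, where
$$\sigma=\nu+\sum_{i\in S}\|\mathbf a_i\|,\qquad\mathbf G=(\mathbf I-\hat{\mathbf w}\hat{\mathbf w}^{\mathrm T})\mathbf\Phi_S.$$

The $t$ group maxima of $\sqrt m\|\mathbf a_i\|$ are independent and have variance at most one. Their common mean lies in $[\sqrt h-1,\sqrt h]$. Indeed, the maximum of two of them has mean at least $\sqrt h$, and this exceeds their common mean by at most one. By Chebyshev's inequality, w.h.p.
$$\sigma=\nu+(1+o(1))\frac{\sqrt N-\nu}{\sqrt{1-\eta}}.$$
Thus $\sigma=O(\sqrt N)$ and $\sigma/\sqrt N\ge1+\eta/4-o(1)$.

*Correct blocks.* Given $\mathbf\Phi_W$ and all the $\mathbf a_i$, the columns of $\mathbf G$ are independent Gaussian vectors in $\hat{\mathbf w}^\perp$ with coordinate variance $1/m$. For $i\in S$,
$$\mathbf\Phi[i]^{\mathrm T}\mathbf y=\sigma\mathbf a_i+\mathbf G[i]^{\mathrm T}\mathbf G[i]\mathbf x[i]+\mathbf G[i]^{\mathrm T}\sum_{j\in S\setminus\{i\}}\mathbf G[j]\mathbf x[j].$$
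The last sum is conditionally independent of $\mathbf G[i]$ and w.h.p. has norm at most $2\sqrt t$ for every $i$. Use Lemma 1, a union bound over $i$, and $h\asymp d+\ln n$. The three terms have norms $O(\sqrt{Nh/m})$, $1+O(\sqrt{h/m})$ and $O(\sqrt{th/m})$. By (18), w.h.p. every correct score is $1+o(1)$.

*Wrong blocks.* For $j\in W$, the Gaussian vector $\boldsymbol\psi_j=\boldsymbol\varphi_j-\mathbf w/\sqrt N$ is independent of $\mathbf w$ and of the blocks outside $W$. It is therefore independent of $\mathbf y$. W.h.p. $\|\mathbf w\|=1+o(1)$ and $\|\mathbf y\|=O(\sqrt t)$, so for all $j\in W$,
$$\langle\boldsymbol\varphi_j,\mathbf y\rangle=\frac{\sigma\|\mathbf w\|}{\sqrt N}+\langle\boldsymbol\psi_j,\mathbf y\rangle\ge1+\frac\eta4-o(1)-O\Big(\sqrt{\frac{t\ln n}m}\Big).$$
The last term is $o(1)$ by (18). All $N$ blocks of $W$ thus outrank every block of $S$, and the first iteration selects no correct index. ∎
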